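# Kirchhoff's laws, Bethe lattices, and the limits of Haar averaging in memristive circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean field theory of memristive circuits has been proposed in which the average over circuits with given numbers of edges and cycles is replaced by a Haar average of the cycle projector $\Omega$. We ask how close an actual circuit can come to a Haar projector, and which circuit is closest. We measure this by $\Delta=E^{-1}\sum_{e,f}\Omega_{ef}^4-(\operatorname{Tr}\Omega/E)^4$, where $E$ is the number of edges. For independent, identically distributed resistances, $\Delta$ is comparable to the mean square error of the mean field self-response, with constants that depend only on the (finite) contrast, the (nonzero) variance and the cycle density. We prove that among connected simple graphs without leaves and with integer mean degree $d\ge3$, the minimum of $\Delta$ tends, as the size grows, to $2(d-2)^3/[d^4(d^2-d+1)]$. It is approached exactly by the circuits that converge locally to the Bethe lattice. Among regular multigraphs the Bethe lattice minimizes the analogous sum for every exponent $p\ge3$, and for each $2<p<3$ this fails at large even degree.

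## I. INTRODUCTION

Networks of resistive devices with memory are studied as hardware for neuromorphic computing. Their elements are coupled by Kirchhoff's laws, and in the simplest model the wiring enters the equations of motion through a single matrix, the orthogonal projector $\Omega$ onto the cycle space [1]. Although this coupling is nonlocal, mean field descriptions have been useful both in simulations and in nanowire experiments [2, 3].

Caravelli [4] proposed an explanation. Circuits with $E$ edges and $V$ nodes have orthogonally conjugate projectors, and form a class $\mathrm C(E,V)$. His working assumption is that the average over a large class can be replaced by the Haar average over the orthogonal group. The class is then a finite set of points standing in for a whole Grassmannian. This raises an extremal question: *which member of the class looks most like a Haar projector, and how close does it get?*

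We answer this question for integer mean degree $d\ge3$. The distance we use is a quartic function $\Delta$ of the projector, which controls the mean field error under independent, identically distributed (i.i.d.) disorder. Its Haar average is $O(1/E)$. Its minimum over the class tends instead to a positive number, which we compute, and the asymptotic minimizers are the circuits that are locally $d$-regular trees. In particular, no weighting of such a class reproduces the Haar average.

Section II introduces $\Delta$, relates it to the mean field error, and reviews earlier work. Section III solves the extremal problem, with Proposition 6 as the main result. Two calculations are placed in the appendices.

## II. CYCLE CLASSES AND THE HAAR DEFECT

### A. Circuits and their memristive response

As in [4], a *circuit* is a finite connected simple graph in which every node $w$ has degree $d_w\ge2$. We orient the edges arbitrarily and put $q_w=d_w-1$. The projector $\Omega$ has rank $L=E-V+1$. We write
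$$
\rho_e=\Omega_{ee},\qquad \bar d=\frac{2E}{V},\qquad \rho=\frac LE=1-\frac2{\bar d}+\frac1E .
$$

Edge $e$ has a memory $x_e\in[0,1]$ and a resistance $R_e=1-\chi x_e$, where $0<\chi<1$ fixes the contrast. With $X=\operatorname{diag}(x_e)$ and series generators $\vec s$, the model of [1, 2, 4] is
$$
\frac{d\vec x}{dt}=\frac1\beta M\vec s-\alpha\vec x,\qquad M=(I-\chi\Omega X)^{-1}\Omega .
$$
The self-response $M_{ee}$ is the current through a device per unit voltage of its own generator.

We consider a state in which the $x_e$ are i.i.d., and put $\sigma^2=\operatorname{Var}R_e$. The effective medium resistance [5, 6] is the unique $R_*\in[1-\chi,1]$ with
$$
\mathbb E\,\frac{R_e-R_*}{\rho R_e+(1-\rho)R_*}=0. \tag{1}
$$
The error of the corresponding mean field self-response is
$$
\mathcal E(\Omega)=\frac1E\sum_e\mathbb E\left(M_{ee}-\frac{\rho}{\rho R_e+(1-\rho)R_*}\right)^2. \tag{2}
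$$
These definitions apply to any real orthogonal projector, with $\rho=\operatorname{Tr}\Omega/E\in(0,1)$.

### B. The defect and the mean field error

**Definition 1.** The *Haar defect* of a projector is
$$
\Delta=\frac1E\sum_{e,f}\Omega_{ef}^4-\rho^4 .
$$

Put $U=E^{-1}\sum_e(\rho_e-\rho)^2$ and $W=E^{-1}\sum_{e\ne f}\Omega_{ef}^4$. The identity $x^4-\rho^4-4\rho^3(x-\rho)=(x-\rho)^2(x^2+2\rho x+3\rho^2)$ gives
$$
W+3\rho^2U\le\Delta\le W+6U. \tag{3}
$$

**Proposition 1.** *For every $\chi\in(0,1)$ there is a constant $K=K(\chi)$, tending to $1$ as $\chi\to0$, such that for every projector and every law of the i.i.d. memories,*
$$
K^{-1}(U+\sigma^2W)\le\mathcal E\le K(U+\sigma^2W),\qquad \mathcal E\ge K^{-1}\sigma^2\Delta .
$$

The proof is in Appendix A. By (3), $\mathcal E$ and $\Delta$ are comparable at fixed $\chi$, $\sigma>0$ and $\rho$, uniformly in the size.

For a Haar projector, $\rho_e$ has the law $\mathrm{Beta}(L/2,(E-L)/2)$. Given $\rho_e$, the rest of row $e$ is uniform on a sphere of squared radius $\rho_e(1-\rho_e)\le1/4$ in $\mathbb R^{E-1}$. The Haar averages therefore satisfy
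$$
\langle U\rangle=\frac{2\rho(1-\rho)}{E+2},\qquad \langle W\rangle\le\frac{3}{16(E+1)},\qquad \langle\Delta\rangle<\frac4E. \tag{4}
$$
Thus $\langle\mathcal E\rangle=O(1/E)$, and the expression subtracted in (2) is indeed the Haar prediction.

We do not use the limit $(I-\chi\rho X)^{-1}$ stated in [4] for $\langle(I-\chi\Omega X)^{-1}\rangle$. At $X=xI$ this average equals $[1-\rho+\rho/(1-\chi x)]I$, and the two expressions differ at order $\chi^2$.

### C. A first obstruction

Each column of $\Omega$ obeys Kirchhoff's current law. For $e=uv$, the current $\rho_e$ must therefore pass through the other $q_u$ edges at $u$, and through the other $q_v$ edges at $v$. These sets are disjoint in a simple graph, so convexity gives
$$
\sum_{f\ne e}\Omega_{ef}^4\ge\rho_e^4\,(q_u^{-3}+q_v^{-3}). \tag{5}
$$

**Proposition 2.** *Every circuit satisfies $\Delta\ge2\rho^4/(\bar d-1)^3$.*

*Proof.* Let $a(t)=t^3/(1-t)^3$ and $\psi=(1+2a)^{-1/3}$. The condition $\psi''\le0$ reduces to $1+t\ge2a(1-t)$. It holds on $[0,1/2]$, where $2a(1-t)\le2t$.

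Let an overline denote the average over the $2E$ pairs $(e,w)$ with $w$ an endpoint of $e$. The average of $1/d_w$ is $1/\bar d$. By (5) and the inequalities of Hölder and Jensen,
$$
\frac1E\sum_{e,f}\Omega_{ef}^4\ge\overline{\rho_e^4\,\psi(1/d_w)^{-3}}\ge\frac{\rho^4}{\psi(1/\bar d)^3}=\rho^4\left(1+\frac2{(\bar d-1)^3}\right).\qquad\square
$$

In view of (4), the working assumption of [4] fails at fourth order in $\Omega$ whenever $\bar d$ stays in a compact subset of $(2,\infty)$. This argument gives no obstruction in the dense limit $\bar d\to\infty$, which is where [4] expects the Haar average to be informative.

### D. Earlier work and what it leaves open

Equation (1) goes back to Bruggeman and Kirkpatrick [5, 6]. Marchant [7] derived it from Foster's theorem [8], and Tarasevich [9] has recently tested it on nanowire networks. Luck [10] studied its accuracy on lattices by weak disorder expansions, in which sums of powers of the currents appear. Benjamini and Rossignol [11] and Rossignol [12] estimate the variance of an effective resistance through fourth powers of the currents in the *disordered* network. Proposition 1 needs only the homogeneous network, at any finite contrast.

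Deterministic matrices with sufficiently small off-diagonal entries are known to imitate Haar conjugated ones [13, 14], and the sum of fourth powers appears in the moments of random subframes [15]. For graphs, the $\ell^1$ norm of a row of $\Omega$ is $O(\log V)$ on average [16, 17]. That bound depends on the size and does not determine the minimum of $\Delta$.

The regular tree is extremal in several other problems, including the Alon–Boppana bound and the count of spanning trees [18–20]. Our characterization of the minimizers is analogous to the measurable Kesten theorem [21]. We know of no earlier sharp bound for the entrywise moments of $\Omega$ of order greater than two at fixed mean degree.

Inequality (5) cannot simply be iterated to obtain one. Beyond the first shell, the currents leaving $u$ and entering $v$ can share edges and close short cycles. They can also disperse at distant nodes of large degree. The next section controls both effects.

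## III. THE BEST CIRCUITS IN A CLASS

### A. The Bethe lattice

Fix an integer $d\ge3$, and put $q=d-1$ and $\rho_d=1-2/d$. On the infinite $d$-regular tree, a unit generator in one edge drives a current $\rho_dq^{-n}$ through each of the $2q^n$ edges of the $n$-th shell. The sum of the $p$-th powers over $n\ge1$ is
$$
T_p(d)=\frac{2\rho_d^{\,p}}{q^{p-1}-1},\qquad T_4(d)=\frac{2(d-2)^3}{d^4(d^2-d+1)} .
$$
For example, $T_4(3)=2/567$ and $T_4(4)=1/208$.

**Definition 2.** An edge $uv$ is *$r$-Bethe* if the nodes within distance $r$ of $\{u,v\}$ all have degree $d$ and induce a tree. Let $\nu_r$ be the fraction of edges that are not $r$-Bethe. A sequence of circuits *converges locally to the Bethe lattice* if $\nu_r\to0$ for every $r$.

Such sequences exist along all large $V$ with $dV$ even, since random $d$-regular graphs are with high probability connected and have few short cycles [22].

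**Proposition 3.** *If circuits in $\mathrm C(dV/2,V)$ converge locally to the Bethe lattice, then $U\to0$ and $E^{-1}\sum_{e\ne f}|\Omega_{ef}|^p\to T_p(d)$ for every $p\ge2$. In particular, $\Delta\to T_4(d)$.*

*Proof.* For an $r$-Bethe edge $e$, give the nodes at distance $n\le r$ on its two sides the potentials $\pm(q^{-n}-q^{-r})/d$, and give all other nodes potential zero. The gradient $\vec\gamma$ has $\gamma_e=2(1-q^{-r})/d$, has magnitude $\rho_dq^{-n}$ on shell $n\le r$, and vanishes elsewhere. Hence $\|\vec\gamma\|^2\le2/d$. Since $\Omega\vec\gamma=0$,
$$
\|(I-\Omega)\mathbf 1_e-\vec\gamma\|^2=1-\rho_e-2\gamma_e+\|\vec\gamma\|^2\le\rho_d-\rho_e+4q^{-r}/d .
$$
The sum of $\rho_d-\rho_e$ over all edges is $-1$. The sum of the left side over the $r$-Bethe edges is therefore at most $E(\nu_r+4q^{-r}/d)$. Let $V\to\infty$ and then $r\to\infty$, using that $\|\cdot\|_p^p$ is Lipschitz on the Euclidean unit ball. $\square$

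### B. Sharing the current moments among the nodes

In this subsection and the next, parallel edges are allowed and loops are not. We fix a real $p\ge3$ and put
$$
c=\frac1{q^{p-1}-1},\qquad F=1+2c .
$$
The argument is of Bellman function type. We charge the $p$-th power of each current to the ends of its edge, in a way that is exact on the tree.

Let $S(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. It is nondecreasing, and
$$
S(z)+S(1-z)=1,\qquad S(\lambda z)\le\lambda^2S(z)\quad(\lambda\ge1). \tag{6}
$$
For $a\ge0$ and $y>0$ define
$$
H_a^+(y)=(1+c)\,y^pS\!\left(\frac{(q-1)a}{qy}\right),\qquad H_a^-(y)=c\,y^pS\!\left(\frac{(q-1)a}{y}\right),
$$
and set $H_a^\pm(0)=0$.

Both functions are convex in $y$. Indeed, $y^pS(s/y)$ equals $y^p$ for $y\le s$ and $3s^2y^{p-2}-2s^3y^{p-3}$ for $y\ge s$. The first derivatives agree at $s$, and the second piece has second derivative
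$$
(p-3)s^2y^{p-5}\,[3(p-2)y-2(p-4)s]\ge0 .
$$
The convexity is strict when $p=4$ and $a>0$.

We need two inequalities for a single edge:
$$
\begin{aligned}
y^p&\ge H_a^+(y)-H_b^-(y) &&\text{if } y=a-b,\quad a\ge b\ge0,\\
y^p&\ge H_a^+(y)+H_b^+(y) &&\text{if } y=a+b,\quad a,b\ge0 .
\end{aligned} \tag{7}
$$
Both are trivial for $y=0$. For the first, put $z=1-(q-1)b/y$, so that $(q-1)a/(qy)=1-z/q$. By (6) and $1+c=cq^{p-1}$, the right side is
$$
y^p\left(1-c\,[q^{p-1}S(z/q)-S(z)]\right)\le y^p .
$$
For the second, put $\lambda=1-1/q$. The ratio $S(\lambda z)/S(z)=\lambda^2(3-2\lambda z)/(3-2z)$ increases on $(0,1]$, so it is at most
$$
S(\lambda)=1-S(1/q)\le1-q^{-2}\le(1+c)^{-1}.
$$
The right side is therefore at most $y^p[S(a/y)+S(b/y)]=y^p$.

To account for degrees larger than $d$, put
$$
n_w=\max(q,q_w),\qquad \eta_w=c\left[1-(q/n_w)^{p-1}\right],\qquad \eta_e=\eta_u+\eta_v\quad(e=uv).
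$$
Finally, let $\xi_e=\rho_e/\rho_d$. Put $b_e=S\big(\tfrac d2(1-1/\xi_e)\big)$ if $\xi_e>1$, and $b_e=0$ otherwise.

**Proposition 4.** *For every edge $e$ of a finite connected loopless multigraph,*
$$
\sum_{f\ne e}(1+\eta_f)\,|\Omega_{ef}|^p\ge(2c-\eta_e)(1-b_e)\,\rho_e^p. \tag{8}
$$

*Proof.* Let $e=uv$, and let $\varphi$ be the potential of a unit current from $u$ to $v$ with all resistances equal to one. Its gradient is $\pm(I-\Omega)\mathbf 1_e$, so the drop across $f\ne e$ has magnitude $y_f=|\Omega_{ef}|$. Normalize it by $\varphi(u)=-\varphi(v)=(1-\rho_e)/2$. These are its extreme values.

Consider a node $w$ with $a=|\varphi(w)|>0$. Call an edge $f=ww'$ other than $e$ *outgoing* at $w$ if $\varphi(w)-\varphi(w')$ has the sign of $\varphi(w)$, and *incoming* if it has the opposite sign. Define
$$
N_w=\sum_{\rm out}H_a^+(y_f)-\sum_{\rm in}H_a^-(y_f),
$$
and put $N_w=0$ if $\varphi(w)=0$. Summing (7) over the edges gives $\sum_{f\ne e}y_f^p\ge\sum_wN_w$.

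Let $J_w$ be the total outgoing current at $w$. There are at most $q_w$ outgoing edges: at $u$ and $v$ the edge $e$ is excluded, and elsewhere an outgoing edge requires an incoming one. Convexity and the monotonicity of $S$ give
$$
\sum_{\rm out}H_a^+(y_f)\ge n_wH_a^+(J_w/n_w)\ge(q/n_w)^{p-1}H_a^-(J_w). \tag{9}
$$

If $w\ne u,v$, the incoming currents also sum to $J_w$. A convex function vanishing at zero is superadditive, so $H_a^-(J_w)\ge\sum_{\rm in}H_a^-(y_f)$. Since $H_a^-(y)\le cy^p$, we obtain
$$
N_w\ge-\eta_w\sum_{\rm in}y_f^p .
$$

If $w$ is $u$ or $v$, there are no incoming edges and $J_w=\rho_e$. We may assume $\rho_e>0$. Then $(q-1)a/\rho_e=1-\frac d2(1-1/\xi_e)$, and (9) reads
$$
N_w\ge(c-\eta_w)(1-b_e)\rho_e^p .
$$
Adding these bounds proves (8). $\square$

### C. Regular graphs and the exponent three

The loss $b_e$ occurs when short cycles raise $\rho_e$ above its value on the tree. The convexity of the diagonal term $\rho_e^p$ pays for it. To see this, let $\Pi(\xi)=\xi^p-p\xi+p-1\ge0$. For $\xi>1$ and $\omega=1-1/\xi$,
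$$
\xi^{-p}\,\Pi(\xi)=1-(1-\omega)^{p-1}\big(1+(p-1)\omega\big).
$$
The right side increases with $p$ and equals $S(\omega)$ at $p=3$. By (6), $b_e\le(d/2)^2S(\omega)$. Hence, for all $\xi_e\ge0$,
$$
2c\,b_e\,\xi_e^p\le\vartheta F\,\Pi(\xi_e),\qquad \vartheta=\frac{(q+1)^2}{2(q^{p-1}+1)}. \tag{10}
$$
Here $\vartheta\le1$ for $p\ge3$, and $\vartheta\le1/2$ for $p=4$.

**Proposition 5.** *For $p\ge3$ and $d\ge3$, every finite connected loopless $d$-regular multigraph satisfies*
$$
\frac1E\sum_{e,f}|\Omega_{ef}|^p\ge\rho_d^{\,p}+T_p(d), \tag{11}
$$
*and the constant is optimal. For each $2<p<3$ and all sufficiently large even $d$, some such multigraph violates (11).*

*Proof.* All the $\eta_w$ vanish. By (8) and (10),
$$
\sum_f|\Omega_{ef}|^p\ge\rho_d^{\,p}\,\xi_e^p(F-2cb_e)\ge\rho_d^{\,p}F\,(p\xi_e-p+1).
$$
The mean of $\xi_e$ exceeds one, which gives (11). Optimality follows from Proposition 3.

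Now let $2<p<3$. Take $(d/2)$-regular circuits converging locally to their Bethe lattice, and double every edge. This halves the entries of $I-\Omega$. By Proposition 3, the diagonal part of the left side of (11) tends to $\rho_d^{\,p}$, and the off-diagonal part tends to $(2/d)^p+2^{1-p}T_p(d/2)$. For $p>2$ and $d\to\infty$,
$$
T_p(d)=2d^{1-p}\left[1-\frac{p+1}{d}+o(1/d)\right].
$$
The limiting left side of (11) minus the right side is thus $d^{-p}[2^p-2p-2+o(1)]$. The convex function $2^p-2p-2$ is negative at $2$ and zero at $3$, so it is negative in between. $\square$

At $p=2$ the left side of (11) equals $\rho$ for every graph, which is Foster's theorem.

### D. Arbitrary degrees

We return to simple graphs and take $p=4$. Only the mean degree is now prescribed, and the maximum degree may grow with $V$.

**Proposition 6.** *For all integers $d\ge3$ and $r\ge0$ there is $\varepsilon(d,r)>0$ such that every circuit of mean degree $d$ satisfies*
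$$
\Delta\ge T_4(d)+\varepsilon(d,r)\,\nu_r-\frac6{E^2}. \tag{12}
$$
*Consequently, along $V$ with $dV$ even,*
$$
\lim_{V\to\infty}\ \min_{\mathrm C(dV/2,V)}\Delta=\frac{2(d-2)^3}{d^4(d^2-d+1)} .
$$
*A sequence of such circuits with $V\to\infty$ attains this limit if and only if it converges locally to the Bethe lattice.*

*Proof.* For $e=uv$, put $B_e=(2c-\eta_e)(1-b_e)$ if $d_u,d_v\ge d$, and $B_e=q_u^{-3}+q_v^{-3}$ otherwise. By (5) and (8),
$$
Z_e:=\sum_{f\ne e}(1+\eta_f)\,\Omega_{ef}^4-\rho_e^4B_e\ge0 .
$$

We first remove the weights $\eta_f$. Because $\Omega$ is symmetric, the terms linear in $\eta$ cancel in the following sum:
$$
\sum_{e\ne f}(1-\eta_e)(1+\eta_f)\,\Omega_{ef}^4=\sum_{e\ne f}(1-\eta_e\eta_f)\,\Omega_{ef}^4\le\sum_{e\ne f}\Omega_{ef}^4 .
$$
Since $\eta_e\le2c\le2/7$, it follows that
$$
\sum_{e,f}\Omega_{ef}^4\ge\rho_d^4\sum_e\xi_e^4\,[1+(1-\eta_e)B_e]+\frac57\sum_eZ_e. \tag{13}
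$$

Each term of the first sum on the right depends only on $\xi_e$, $d_u$ and $d_v$. Put $j_w=\frac dq\left(\frac d{d_w}-1\right)$. Appendix B proves the scalar inequality
$$
\xi_e^4\,[1+(1-\eta_e)B_e]\ge F(4\xi_e-3)+3cF(j_u+j_v)+D_e, \tag{14}
$$
where $D_e=F\,\Pi(\xi_e)/2$ if $d_u=d_v=d$, and $D_e$ is a constant $\delta_d>0$ otherwise.

The mean degree condition gives $\sum_e(j_u+j_v)=\frac dq(dV-2E)=0$. Also, the mean of $\xi_e$ is $1+1/(E\rho_d)$, and $\rho^4\le\rho_d^4+4\rho_d^3/E+6/E^2$. Substituting (14) in (13), we find
$$
\Delta\ge T_4(d)-\frac6{E^2}+\frac1E\sum_e\left(\rho_d^4D_e+\tfrac57Z_e\right). \tag{15}
$$

It remains to bound the last sum from below by a multiple of $E\nu_r$. Suppose first that $e$ lies within distance $r$ of a node of degree different from $d$. A shortest path to such a node passes only through nodes of degree $d$ before reaching it. The number of these edges $e$ is therefore at most a constant, depending on $d$ and $r$, times the number of edges touching a node of degree different from $d$. Each of the latter contributes at least $\rho_d^4\delta_d$.

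Suppose next that all nodes within distance $r$ of $e$ have degree $d$. For these nodes, let $\zeta_w\ge0$ be the gap in the first inequality of (9), with $\zeta_w=0$ if $\varphi(w)=0$. The proof of Proposition 4 gives $Z_e\ge\sum_w\zeta_w$. We claim that
$$
\Pi(\xi_e)+\sum_w\zeta_w=0 \tag{16}
$$
forces $e$ to be $r$-Bethe.

Under (16) we have $\xi_e=1$, so $J_w=(q-1)|\varphi(w)|>0$ at $w=u,v$. By strict convexity, a node with this property has $q$ outgoing edges with equal currents. They lead to nodes of potential $\varphi(w)/q$. Each of these, if within distance $r$, also has $q$ outgoing edges by strict convexity, and hence exactly one incoming edge. It therefore has the same property. By induction, each node within distance $r$, other than $u$ and $v$, has one parent and $q$ children. This proves the claim.

The argument used only the following constraints: $0\le\rho_e\le1$, the bound $|\varphi|\le\varphi(u)=-\varphi(v)=(1-\rho_e)/2$, and Kirchhoff's law within distance $r$. They define a compact set of values for $\rho_e$ and the potentials within distance $r+1$. The left side of (16) is continuous on that set, including where a potential vanishes, since $H_a^+\to0$ locally uniformly as $a\to0$. It thus has a positive minimum for each of the finitely many neighbourhoods in which $e$ is not $r$-Bethe.

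This proves (12). The remaining statements follow from (12) and Proposition 3. $\square$

**Corollary 1.** *Fix an integer $d\ge3$, a value $\chi\in(0,1)$, and a law of the i.i.d. memories. As $V\to\infty$, every limit point of $\min_{\mathrm C(dV/2,V)}\mathcal E$ lies between $K^{-1}\sigma^2T_4(d)$ and $K\sigma^2T_4(d)$, where $K\to1$ as $\chi\to0$.*

*Proof.* Combine Proposition 1 with Proposition 6 for the lower bound, and with Proposition 3 for the upper bound. $\square$

Thus $\sigma^2T_4(d)$ is, to leading order at weak contrast, the smallest mean field error that any large circuit in the class can have. Planar circuits, which motivate [4], cannot attain the minimal defect.

**Corollary 2.** *Every planar circuit of mean degree $d\in\{3,4,5\}$ satisfies $\Delta\ge T_4(d)+\varepsilon(d,6)/4-6/E^2$.*

*Proof.* There are $E-V+2>E/3$ faces, of total length $2E$, so at least $E/6$ of them have length at most $12$. The boundary of each contains a cycle, which has at least three edges. An edge borders at most two faces, so at least $E/4$ edges lie on cycles of length at most $12$. Hence $\nu_6\ge1/4$. $\square$

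## IV. CONCLUSIONS

At fixed mean degree greater than two, Kirchhoff's laws keep every cycle projector at a positive distance from the Haar ensemble, as measured by $\Delta$. For integer mean degree we have found the smallest asymptotic distance, and shown that only locally Bethe circuits attain it. The same quantity controls the mean field error of the self-response for i.i.d. memories at every finite contrast.

Three questions remain open. For noninteger mean degree we have the lower bound of Proposition 2 but not the exact minimum. At a fixed contrast, Corollary 1 shows that the Bethe lattice minimizes $\mathcal E$ within a factor $K^2$, and we do not know whether it does so exactly. Finally, the dynamics correlates the memories, and Proposition 1 does not cover the correlated states that result.

## APPENDIX A: PROOF OF PROPOSITION 1

The constants $C$, $K$ and $\epsilon$ depend only on $\chi$ and may change from line to line. As $\chi\to0$, $C$ stays bounded, $K\to1$ and $\epsilon\to0$. We write $a\simeq b$ for $K^{-1}b\le a\le Kb$.

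Put $\theta_e=R_e/R_*-1$ and $\tau(\theta,z)=\theta/(1+\theta z)$ for $z\in[0,1]$. Then $|\theta_e|\le\epsilon$ and $1+\theta_ez\simeq1$, and (1) says that $\mathbb E\,\tau(\theta,\rho)=0$. We have
$$
\tau(\theta,z)-\tau(\theta,\rho)=-(z-\rho)\,\tau(\theta,z)\,\tau(\theta,\rho).
$$
Also $\mathbb E\,\tau(\theta,\rho)^2=\operatorname{Var}\tau(\theta,\rho)\simeq\sigma^2$, because $\partial_\theta\tau\simeq1$. Hence
$$
\mathbb E\,\tau(\theta,z)^2\simeq\sigma^2,\qquad |\mathbb E\,\tau(\theta,z)|\le C\sigma^2|z-\rho|. \tag{A1}
$$

**Switching on the disorder.** At time $t\in[0,1]$, each $\theta_e$ is independently sampled from its law with probability $t$, and is zero otherwise. Let the columns of $A$ be a basis of the range of $\Omega$. Put
$$
G=A(A^{\mathsf T}\mathcal RA)^{-1}A^{\mathsf T},\qquad \mathcal R=\operatorname{diag}(1+\theta_e).
$$
Then $G=\Omega$ at $t=0$ and $G=R_*M$ at $t=1$. A superscript will list edges whose $\theta$ is reset to zero. Since $\mathcal R^{1/2}G\mathcal R^{1/2}$ is an orthogonal projector, $\|G\|\le C$ and $0\le G^g_{gg}\le1$. The Sherman–Morrison formula gives
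$$
G_{ef}=G^g_{ef}-\tau(\theta_g,G^g_{gg})\,G^g_{eg}G^g_{gf},\qquad G_{eg}=\frac{G^g_{eg}}{1+\theta_gG^g_{gg}}. \tag{A2}
$$

Define
$$
\kappa_e=G^e_{ee}-\rho,\qquad u(t)=\frac1E\sum_e\mathbb E\,\kappa_e^2,\qquad w(t)=\frac{\sigma^2}E\sum_{e\ne f}\mathbb E\,G_{ef}^4 .
$$
Then $u(0)=U$ and $w(0)=\sigma^2W$. By (A2), $G_{ee}=z/(1+\theta_ez)$ at $z=\rho+\kappa_e$. The same expression at $z=\rho$, divided by $R_*$, is the prediction in (2). Thus $\mathcal E\simeq u(1)$.

We differentiate with the Margulis–Russo formula. It expresses the derivative of an expectation as the sum, over edges $g$, of the expected change when $\theta_g=0$ is replaced by a fresh sample. We write $\mathbb E'$ for the average over that sample.

**The derivative of $u$.** For $e\ne g$ put $a=G^{eg}_{ee}-\rho$, $b=G^{eg}_{gg}-\rho$ and $\Gamma=G^{eg}_{eg}$. By (A2), $|\Gamma|\simeq|G_{eg}|$ and
$$
\kappa_e=a-\tau(\theta_g,\rho+b)\,\Gamma^2 .
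$$
The pair $(e,g)$ contributes $\Gamma^4\,\mathbb E'\tau^2-2a\Gamma^2\,\mathbb E'\tau$. By (A1), the first term is $\simeq\sigma^2G_{eg}^4$, and the second has magnitude at most $C\sigma^2\Gamma^2(a^2+b^2)$.

To bound $a$, observe that
$$
[1+b\,\tau(\theta_g,\rho)]\,\kappa_e=a+(ab-\Gamma^2)\,\tau(\theta_g,\rho).
$$
Its average over $\theta_g$ is $a$ at every time $t$. Hence $a^2\le C\,\mathbb E_{\theta_g}\kappa_e^2$. Using $\sum_gG_{eg}^2\le C$, we get $\sum_{e\ne g}\mathbb E\,\Gamma^2a^2\le CEu$. The sum with $b^2$ is the same by symmetry. Therefore
$$
K^{-1}w-\epsilon u\le u'\le Kw+\epsilon u. \tag{A3}
$$

**The derivative of $w$.** Let $P$ be the off-diagonal part of $G$, let $Q_{ef}=P_{ef}^2$, and let $n=\sum_{e,f}P_{ef}^4$. We have $\|P\|\le C$, and $\|Q\|\le C$ by its row sums. By (A2), the terms with $g\in\{e,f\}$ contribute at most $\epsilon n$ in magnitude.

For the other terms, put $m_g=(1+\theta_gG^g_{gg})^2$ and $\omega=G^g_{eg}G^g_{gf}=m_gP_{eg}P_{gf}$. Then $G^g_{ef}=P_{ef}+O(|\omega|)$. With $\tau$ evaluated at $z=G^g_{gg}$, (A1) gives
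$$
\mathbb E'(G^g_{ef}-\tau\omega)^4-(G^g_{ef})^4=-4(\mathbb E'\tau)P_{ef}^3\,\omega+O(\sigma^2)\,(P_{ef}^2\omega^2+\omega^4).
$$
The remainders sum to at most $C\sigma^2n$, because $\operatorname{Tr}Q^3\le\|Q\|\,n$ and $\sum_g(\sum_eP_{eg}^4)^2\le Cn$.

The leading terms sum to $-4\sum_{e,f}P_{ef}^3(P\Lambda P)_{ef}$, where $\Lambda$ is diagonal with $|\Lambda_{gg}|=m_g|\mathbb E'\tau|\le C\sigma^2|\kappa_g|$. By Cauchy–Schwarz, this has magnitude at most $C\sigma^2(n\sum_g\kappa_g^2)^{1/2}$. Multiplying by $\sigma^2/E$ and averaging, we obtain
$$
|w'|\le\epsilon(u+w). \tag{A4}
$$

**Integration.** By (A3), (A4) and Grönwall's inequality, $u+w\le C[u(0)+w(0)]$ on $[0,1]$. Inserting this in (A4) and then in (A3) gives $u(1)\le K[u(0)+w(0)]$.

For the lower bound, fix common values of $\epsilon$ and $K$ in (A3) and (A4). By (A3), $e^{\epsilon t}u(t)$ is nondecreasing, and
$$
e^\epsilon u(1)\ge u(0)+K^{-1}\int_0^1w\,dt .
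$$
Then (A4) gives $w(t)\ge e^{-\epsilon}w(0)-\epsilon e^\epsilon u(1)$, so
$$
(1+\epsilon)e^\epsilon u(1)\ge u(0)+K^{-1}e^{-\epsilon}w(0).
$$
This proves $\mathcal E\simeq U+\sigma^2W$. Finally, (3) and $\sigma^2\le\chi^2/4$ give $\sigma^2\Delta\le\max(1,3\chi^2/2)\,(U+\sigma^2W)$, which is the last assertion after enlarging $K$. $\square$

## APPENDIX B: THE SCALAR INEQUALITY

We prove (14), with $p=4$, $c=1/(q^3-1)$ and $\xi=\xi_e$. Define
$$
(\lambda_w,A_w)=
\begin{cases}
\left(\tfrac14,\ -\eta_w\right), & d_w\ge d,\\[2pt]
\left(\tfrac12,\ (1-c)(q_w^{-3}-c-c^2)/F\right), & d_w<d .
\end{cases}
$$
In the second case put $k=q/q_w-1\in[1/(q-1),\,q-1]$. Then $k>c$, and
$$
A_w=\frac{c(1-c)}{(1+c)(1+2c)}\left[(1+k)^3-(1+c)^2\right]>0. \tag{B1}
$$

**Separating the endpoints.** We claim that
$$
\xi^4[1+(1-\eta_e)B_e]-F(4\xi-3)\ge F\sum_{w=u,v}\left[\lambda_w\Pi(\xi)+A_w\xi^4\right]. \tag{B2}
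$$
If $d_u,d_v\ge d$, then $(1-\eta_e)B_e\ge2c-F\eta_e-2cb_e$, and (B2) follows from (10) with $\vartheta\le1/2$.

In the other cases it suffices to show that $1+(1-\eta_e)B_e\ge F(1+A_u+A_v)$. If $d_u,d_v<d$, this follows from $\eta_e=0$ and $q_w^{-3}-c\ge FA_w$. If $d_u<d\le d_v$, then $q_v^{-3}=(c-\eta_v)/(1+c)\ge c-c^2-\eta_v$. Since $\eta_v\le c$,
$$
1+(1-\eta_v)B_e\ge(1-\eta_v)(F+q_u^{-3}-c-c^2)\ge F(1-\eta_v+A_u).
$$
This proves (B2), and also (14) when $d_u=d_v=d$.

For $A>-\lambda$ we have
$$
\min_{\xi\ge0}\,[\lambda\Pi(\xi)+A\xi^4]=3\lambda\left[1-(1+A/\lambda)^{-1/3}\right].
$$
At a node of degree $d$ this minimum is $0=3cj_w$. It remains to show that the minimum exceeds $3cj_w$ when $d_w\ne d$, that is,
$$
\left(1+\frac{A_w}{\lambda_w}\right)\left(1-\frac{cj_w}{\lambda_w}\right)^3>1, \tag{B3}
$$
with a margin depending only on $d$.

**The case $d=3$.** Here $c=1/7$, and the values are as follows.

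| $d_w$ | $j_w$ | left side of (B3) |
|---|---|---|
| $2$ | $3/4$ | $\frac{311}{147}\left(\frac{11}{14}\right)^3>1.02$ |
| $4$ | $-3/8$ | $\frac{113}{189}\left(\frac{17}{14}\right)^3>1.07$ |
| $\ge5$ | $\le-3/5$ | at least $\frac37\left(\frac{47}{35}\right)^3>1.03$ |

**The case $d\ge4$, $d_w>d$.** Now $c\le1/26$. Put $m=1-q/q_w\in[1/d,1)$. Then $-j_w=m\,dq_w/(qd_w)\ge m$, and
$$
1-4\eta_w\ge1-12cm+8cm^2,\qquad (1-4cj_w)^{-3}\le1-12cm+96c^2m^2 .
$$
The first quantity exceeds the second by at least $8c(1-12c)/d^2>0$. This gives (B3) with a uniform margin.

**The case $d\ge4$, $d_w<d$.** There are finitely many such degrees, so strict inequality suffices. We have $0<j_w=k\,dq_w/(qd_w)\le k$. From $c(q-1)\le1/13$ and $c(q-1)^2\le2/13$ we get
$$
ck\le\frac1{13},\qquad c\le\frac k{13},\qquad c\le\frac{2k^2}{13}.
$$
Since $(1-2cj_w)^3\ge1-6ck>0$, it is enough to prove $A_w(1-6ck)>3ck$.

The bracket in (B1) is at least $3k+3k^2-3c\ge3k(1+11k/13)$, and the factor before it is at least $c(1-4c)$. Thus
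$$
\frac{A_w(1-6ck)}{3ck}\ge(1-4c-6ck)\left(1+\frac{11k}{13}\right)\ge\frac{(13+11k)\max\{13-7k,\ 11-3k,\ 5\}}{169}.
$$
For $k\le1/2$, the first entry of the maximum makes the numerator at least $169+52k-77k^2>169$. For $1/2\le k\le2$, the second gives a concave function of $k$ that is at least $175$ at both endpoints. For $k\ge2$, the third gives at least $175$. This proves (B3), and hence (14). $\square$
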